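# The Price of Adaptively Chosen Rewards in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of a reinforcement learning (RL) agent is often revised by someone who has watched the agent act. Even when every revision is announced, the new objective is correlated with the data already collected. We determine how much regret this correlation causes in finite-horizon inhomogeneous Markov decision processes.

Suppose that the reward function is announced before each episode, and that the whole reward sequence depends on the data through at most $B$ bits. With $S$ states, $A$ actions, horizon $H\gtrsim\log S$ and $K$ episodes, we prove that the minimax regret is, up to logarithmic factors,

$$
\min\Big\{\min\big\{(1+B)^{1/4},\sqrt S\big\}\cdot\sqrt{SAH^3K},\ \ HK\Big\}.
$$

This holds for every $B\ge0$ and every $K\ge1$, so there is no burn-in cost. Existing methods pay $(1+B)^{1/2}$ in place of $(1+B)^{1/4}$. The same fourth-root law holds when $B$ counts single-entry edits of the reward table. Our algorithm allows a few of its confidence bounds to fail, and repairs them by testing its past value estimates on samples collected later.

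## 1 Introduction

Consider an agent learning in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. A supervisor inspects its trajectories and occasionally changes the reward, perhaps to discourage a behavior that has just appeared. The agent is told about each change, and the dynamics stay the same. Its old transition samples therefore remain relevant, but they are no longer independent of the task they are used for.

For a fixed reward, Zhang, Chen, Lee and Du (2023) proved that the minimax regret over $K$ episodes is $\widetilde\Theta(\min\{\sqrt{SAH^3K},HK\})$ for all $K$. Their proof encodes the learner's adaptivity in a *profile*, a record of when each visitation count doubles, and takes a union bound over all profiles. A profile carries $\widetilde O(SAH)$ bits, yet these bits cost only logarithmic factors. This suggests a question:

> *The learner's bits of adaptivity are essentially free. What does a bit cost when the environment spends it?*

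We say that the environment has *adaptivity $B$* if its reward sequence always belongs to a family of at most $2^B$ sequences fixed in advance. The learner need not know the family. The case $B=0$ allows any pre-planned sequence, even one that changes in every episode. Editing $M$ entries of the reward table in response to the data corresponds to $B=\widetilde O(M)$.

### 1.1 Limits of prior art: a square-root price

Three approaches are available.

- *A union bound over rewards.* Chen and Zhang (2026) adapt the algorithm of Zhang et al. (2023) to a finite list of rewards, paying the square root of the logarithm of the list size. Here up to $K2^B$ rewards can occur.
- *Confidence bounds valid for all value functions.* Wu, Braverman and Yang (2021) treat announced, adversarially chosen rewards with stationary transitions. For unrestricted rewards and large $K$, they show that the price is $\sqrt S$.
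- *Restarting.* If the reward changes $M$ times, one can discard the data after each change.

| Approach | Factor multiplying $\sqrt{SAH^3K}$ |
|---|---|
| Union bound over rewards | $(1+B)^{1/2}$ |
| Uniform confidence bounds | $\sqrt S$ |
| Restarting after each of $M$ edits | $(1+M)^{1/2}$ |
| **Upper bound (Theorem 1)** | $\min\{(1+B)^{1/4},\sqrt S\}$ |
| **Lower bound (Theorem 2)** | $\min\{(1+B)^{1/4},\sqrt S\}$ |

*Table 1: The price of adaptive rewards, with logarithmic factors omitted.*

The square root might appear unavoidable. Returning $\varepsilon$-optimal policies for all of $2^B$ given rewards requires $\widetilde\Omega(\min\{B,S\}\,SAH^3/\varepsilon^2)$ episodes (Chen and Zhang, 2026). An online learner, however, continues to collect data after the environment has spent its bits. We show that this reduces the price quadratically.

### 1.2 A preview of the main results

Throughout the paper, set

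$$
m:=\min\big\{S,\ \lceil\sqrt{B+1}\,\rceil\big\}. \tag{1}
$$

Regret is measured against the optimal policy for each episode's own reward; see (3).

#### 1.2.1 The minimax regret for every adaptivity budget

**Theorem 1.** *Let $K\ge1$, $B\ge0$ and $0<\delta<1$. Against any environment with adaptivity $B$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathsf{Regret}(K)\lesssim\min\Big\{\sqrt{m\,SAH^3K\log^7\tfrac{2SAHK}{\delta}},\ HK\Big\}.
$$

The algorithm takes $B$ as input and runs in time polynomial in $S,A,H,K$. Its average regret falls below $\varepsilon$ after $\widetilde O(m\,SAH^3/\varepsilon^2)$ episodes, for every $\varepsilon\in(0,H]$. The dependence on each parameter is optimal up to logarithmic factors.

**Theorem 2.** *There is a universal constant $C$ for which the following holds. Let $S\ge8$, $A\ge2$, $H\ge4\log_2S$, $K\ge1$ and $B\ge0$. Put $m'=m$ if $m\ge C\log(SAH)$, and $m'=1$ otherwise. For every learner, there are an MDP with a fixed initial state and an environment with adaptivity $B$ and rewards in $\{0,1\}$ such that*

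$$
\mathbb E[\mathsf{Regret}(K)]\gtrsim\min\big\{\sqrt{m'\,SAH^3K},\ HK\big\}.
$$

#### 1.2.2 Extension: a budget of edits

**Theorem 3.** *Suppose that the environment starts from a fixed reward table and overwrites at most $M$ entries in total, choosing the times, positions and values adaptively. Given $M$, a learner can achieve, with probability at least $1-\delta$,*

$$
\mathsf{Regret}(K)\le\widetilde O\Big(\min\Big\{\min\big\{(1+M)^{1/4},\sqrt S\big\}\sqrt{SAH^3K},\ HK\Big\}\Big).
$$

*Under the conditions of Theorem 2, this rate is minimax optimal up to logarithmic factors.*

### 1.3 Related works

**Online RL with a fixed reward.** We build on optimistic value iteration (Azar et al., 2017). The expanded sample set and the profile argument of Section 4 come from Zhang et al. (2023). Bonuses proportional to $1/n$, which give only approximate optimism, were used by Lee and Oh (2025). Exponential-utility recursions go back to Howard and Matheson (1972), and O'Donoghue (2021) used them for exploration.

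**Changing or multiple rewards.** Our protocol is that of Wu et al. (2021), who restrict the dimension of the reward class rather than its dependence on the data. In adversarial MDPs, the reward is hidden until the learner acts and the benchmark is a single policy; see, e.g., Li and Tsuchiya (2026). When $M$ changes occur without announcement, the regret scales with $\sqrt M$ (Auer et al., 2019; Wei and Luo, 2021). We borrow from that literature the idea of re-exploring at several scales. Our hard instance combines the tree of Domingues et al. (2021) with the nearly uniform transitions of Jin et al. (2020). Its new ingredient is the rule that chooses the rewards.

**Adaptive data analysis.** Measuring adaptivity by description length follows Dwork et al. (2015). Their improvements based on differential privacy require the data to be hidden from the analyst. Our environment sees every sample.

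### 1.4 Notation

We write $f\lesssim g$ if $f\le cg$ for a universal constant $c$, and $[y]_+=\max\{y,0\}$. A tilde hides factors polylogarithmic in $S,A,H,K,1/\delta$. For a distribution $p$ on the states, a vector $v$ and $\theta\ne0$, define the exponential mean

$$
\Phi_\theta(p,v):=\tfrac1\theta\log\langle p,e^{\theta v}\rangle. \tag{2}
$$

It is nondecreasing in $\theta$ and in each entry of $v$, and is $1$-Lipschitz in $\|v\|_\infty$-distance.

## 2 Problem formulation

**MDPs and rewards.** We write $x=(s,a,h)$ for a state-action-step triple and $N=SAH$ for the number of triples. Each triple has an unknown next-state distribution $P_x$, which never changes. Whenever $x$ and $h$ appear together, $h$ is the step of $x$.

**Assumption 1.** Every reward function is nonnegative. Its sum along any possible trajectory, started from any state and step, is at most $H$.

In particular, rewards in $[0,1]$ are allowed.

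**Protocol and regret.** Before episode $k$, the environment announces a reward function $r^k$ and an initial state $s_1^k$. Both may depend on $P$ and on everything that happened in earlier episodes. The learner then executes a policy $\pi^k$ and observes the trajectory. Let $V^\pi(s;r)$ be the expected total reward of $\pi$ from initial state $s$, and let $V^\star(s;r)=\max_\pi V^\pi(s;r)$. Then

$$
\mathsf{Regret}(K):=\sum_{k=1}^K\Big(V^\star(s_1^k;r^k)-V^{\pi^k}(s_1^k;r^k)\Big). \tag{3}
$$

**Definition 1 (Adaptivity).** The environment has *adaptivity $B$* if there is a set $\mathcal R$ of at most $2^B$ reward sequences, fixed before the interaction, such that $(r^1,\dots,r^K)\in\mathcal R$ almost surely.

The set $\mathcal R$ may depend on $P$ and on a private random seed of the environment, on which we condition in the upper bound. The choice of initial states does not count toward $B$.

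## 3 A model-based algorithm: Audited Value Propagation

In Sections 3–5 and Appendices A–B, we divide all rewards by $H$, so that total rewards lie in $[0,1]$. Set

$$
J=\lfloor\log_2K\rfloor+1,\qquad L=\log\frac{20NK^3}{\delta}.
$$

If $K<16NmL$, every learner satisfies Theorem 1, so we assume $K\ge16NmL$. Let $\epsilon\le1/4$ be the largest integer power of two not exceeding $\sqrt{NmL/K}$. The algorithm has three ingredients.

**Scales, windows and runs.** For each *scale* $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots,1/4\}$, cut the $K$ episodes into consecutive *windows* of length $T_\eta=\lceil K\epsilon/(m\eta)\rceil$. Group these into *runs* of $m$ consecutive windows. The last window and the last run may be shorter. Each run is a separate learner that starts without data, and exactly one run per scale is live in each episode. Since $m\le N$, the definitions give the following facts:

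$$
\begin{gathered}
T_\eta\le\frac{2K\epsilon}{m\eta};\qquad\text{scale }\eta\text{ has at most }\eta/\epsilon\text{ runs};\\
\text{there are at most }J\text{ scales, and at most }K\text{ windows over all scales.}
\end{gathered} \tag{4}
$$

**Two empirical models.** Fix a run at scale $\eta$, an episode $k$ in it, and a triple $x$. Let $n$ be the number of samples of $x$ that the run has collected. Let $\widetilde n$ be the number it has collected in the current window. Round each count down to a power of two, leaving zero unchanged.

- The *main estimate* $\widehat P_x^k$ is the empirical distribution of the first $n$ samples of the run.
- The *fresh estimate* $\widetilde P_x^k$ is the empirical distribution of the first $\widetilde n$ samples of the window.

**An audit of past value estimates.** If $\widetilde n=0$, set $Q^k(x)=1$. Otherwise, compute

$$
\alpha^k(x)=\max_j\Big[\Phi_{-2\eta}\big(\widetilde P_x^k,V_{h+1}^j\big)-\big\langle\widehat P_x^k,V_{h+1}^j\big\rangle\Big]_++\frac{7L}{\eta\widetilde n}. \tag{5}
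$$

Here $j$ ranges over the episodes in *earlier windows* of the run, and an empty maximum is zero. Thus $\alpha^k(x)$ measures how far the main estimate understates any value function that was fixed before the fresh samples arrived. Then set

$$
Q^k(x)=\min\Big\{1,\ r^k(x)+\big\langle\widehat P_x^k,V_{h+1}^k\big\rangle+\frac{2mL}{\eta n}+2\alpha^k(x)\Big\}. \tag{6}
$$

As usual, $V_h^k(s)=\max_aQ^k(s,a,h)$ and $V_{H+1}^k=0$.

> **Algorithm 1: Audited Value Propagation**
>
> For $k=1,\dots,K$:
> 1. Receive $r^k$ and $s_1^k$.
> 2. Each live run computes and stores its $Q^k$ and $V^k$ by (5)–(6), for $h=H,\dots,1$.
> 3. Select a live run that maximizes $V_1^k(s_1^k)-2\eta$, where $\eta$ is its scale.
> 4. Execute its greedy policy $\pi^k$. Only the selected run records the trajectory.

## 4 Key technical ideas

### 4.1 The barrier for existing analyses

An optimistic analysis needs two guarantees. Overestimates must be small *in total* over the visited triples, and underestimates must be covered by the bonus *at every triple*. Profiles provide the first guarantee, and enlarging their union bound by $2^B$ is harmless when $B\lesssim N$. The second guarantee relies on the optimal value function being independent of the data.

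A few edits can break it. Suppose that the best action leads uniformly to many rewarding states, and that the environment erases the reward of each successor the learner has seen. After logarithmically many samples, the usual upper confidence bound drops below the value of a mediocre alternative. The best action is then abandoned, although its true value has barely changed.

### 4.2 Our approach

Ignoring logarithms, inflating the bonus by a factor $m$ forces the environment to spend $m$ bits on each estimate it spoils. It can therefore spoil about $B/m$ estimates. The audit limits the damage of each to a few windows, so $B/m$ windows suffice to absorb it. Inflation multiplies the regret by $\sqrt m$, and re-exploring in each window multiplies it by $\sqrt{B/m}$. These costs balance at $m=\sqrt B$. We now state the probabilistic facts that make this precise; they are proved in Appendix B.

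#### 4.2.1 Key concept: spoiled estimates

For every run and triple $x$, draw in advance an infinite i.i.d. sequence from $P_x$, called a *tape*. All tapes are independent. A run reads the next entry of its tape whenever it visits $x$. This does not change the law of the interaction.

Fix a run at scale $\eta$. For $0\le\ell<J$, let $\widehat P_x^{(\ell)}$ be the empirical distribution of the first $2^\ell$ tape entries, whether or not they are ever read. For $v\in[0,1]^S$, define the normalized error

$$
Z_{x,\ell}(v)=2^\ell\eta\,\max\Big\{0,\ \langle\widehat P_x^{(\ell)},v\rangle-\Phi_\eta(P_x,v),\ \Phi_{-\eta}(P_x,v)-\langle\widehat P_x^{(\ell)},v\rangle\Big\}. \tag{7}
$$

We compare the run with a slightly risk-averse benchmark, defined by $W_{H+1}^k=0$ and

$$
W_h^k(s)=\max_a\big\{r^k(s,a,h)+\Phi_{-4\eta}(P_{s,a,h},W_{h+1}^k)\big\}.
$$

If the actions are fixed by a policy $\pi$, this recursion unrolls to $-\frac1{4\eta}\log\mathbb E_\pi e^{-4\eta R}$, where $R\in[0,1]$ is the remaining reward. Hoeffding's lemma, applied to an optimal policy, therefore gives

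$$
0\le W_h^k\le1,\qquad W_1^k(s)\ge V^\star(s;r^k)-\eta/2. \tag{8}
$$

The benchmark depends on the data only through $r^k$.

**Definition 2.** A pair $(x,\ell)$ is *spoiled* in a run if $Z_{x,\ell}(W_{h+1}^k)>2mL$ for some episode $k$ of that run.

**Lemma 1.** *With probability at least $1-\delta/4$, there are at most $mJ$ spoiled pairs in all runs together.*

#### 4.2.2 Controlling the audit

The learner cannot tell which pairs are spoiled, so it audits every triple. The next lemma says that the audit is accurate.

**Lemma 2.** *With probability at least $1-\delta/4$, every term evaluated in (5) satisfies*

$$
\Phi_{-4\eta}(P_x,V_{h+1}^j)-\frac{7L}{\eta\widetilde n}\ \le\ \Phi_{-2\eta}(\widetilde P_x^k,V_{h+1}^j)\ \le\ \Phi_{-\eta}(P_x,V_{h+1}^j)+\frac{7L}{\eta\widetilde n}.
$$

The audit also reacts to errors caused by the learner's own adaptivity, which may affect many triples. A profile argument bounds their total. Write $\overline Z_{x,\ell}=\max_kZ_{x,\ell}(V_{h+1}^k)$, where $k$ ranges over the run.

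**Lemma 3.** *With probability at least $1-\delta/4$, every run and every $\ell$ satisfy $\sum_x\overline Z_{x,\ell}\le6NmJL$.*

## 5 Proof of Theorem 1

We work on the events of Lemmas 1–3. Lemma 5 and inequality (10) below do not use these events.

**Step 1: optimism outside a few windows.** Fix a run at scale $\eta$. For each of its episodes $k$ and windows $w$, define

$$
g^k(x,\ell)=\Phi_{-4\eta}(P_x,V_{h+1}^k)-\langle\widehat P_x^{(\ell)},V_{h+1}^k\rangle,\qquad
\Gamma_w(x,\ell)=\max\Big\{\frac1K,\ \max_{j\text{ in windows }1,\dots,w-1}g^j(x,\ell)\Big\}.
$$

Call window $w$ *bad* if $\Gamma_{w+1}(x,\ell)>2\Gamma_w(x,\ell)$ for some pair $(x,\ell)$ spoiled in this run. Otherwise call it *good*.

**Lemma 4.** *There are at most $mJ^2$ bad windows over all runs. If episode $k$ lies in a good window of a run at scale $\eta$, that run satisfies $V_1^k(s)\ge V^\star(s;r^k)-\eta/2$ for all $s$.*

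*Proof.* The sequence $\Gamma_w(x,\ell)$ is nondecreasing in $w$ and lies in $[1/K,1]$. Each spoiled pair thus makes at most $J$ windows bad, and Lemma 1 gives the first claim.

For the second claim, we show $V_h^k\ge W_h^k$ by backward induction and then use (8). Assume $V_{h+1}^k\ge W_{h+1}^k$. It suffices to prove that

$$
Q^k(x)\ge r^k(x)+\Phi_{-4\eta}(P_x,W_{h+1}^k).
$$

The right side is at most $1$, so we may assume $Q^k(x)<1$. Write $n=2^\ell$ for the current rounded count.

*Case 1: $(x,\ell)$ is not spoiled.* By (7),

$$
\langle\widehat P_x^k,V_{h+1}^k\rangle+\frac{2mL}{\eta n}\ge\langle\widehat P_x^{(\ell)},W_{h+1}^k\rangle+\frac{Z_{x,\ell}(W_{h+1}^k)}{\eta n}\ge\Phi_{-\eta}(P_x,W_{h+1}^k)\ge\Phi_{-4\eta}(P_x,W_{h+1}^k).
$$

*Case 2: $(x,\ell)$ is spoiled.* Let $w$ be the current window. Lemma 2 gives $\alpha^k(x)\ge g^j(x,\ell)$ for every $j$ in an earlier window. Also, $\alpha^k(x)\ge1/K$. Since $w$ is good,

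$$
2\alpha^k(x)\ge2\Gamma_w(x,\ell)\ge\Gamma_{w+1}(x,\ell)\ge g^k(x,\ell).
$$

Hence $\langle\widehat P_x^k,V_{h+1}^k\rangle+2\alpha^k(x)\ge\Phi_{-4\eta}(P_x,V_{h+1}^k)\ge\Phi_{-4\eta}(P_x,W_{h+1}^k)$.

In both cases, (6) completes the induction. ∎

**Step 2: the value of the executed policy.** Consider the run selected in episode $k$, and let $\eta$ be its scale. Define its *surplus*

$$
c^k(x)=\big[Q^k(x)-r^k(x)-\Phi_\eta(P_x,V_{h+1}^k)\big]_+\in[0,1].
$$

Let $x_1,\dots,x_H$ be the triples visited in this episode, and set $C_k=\min\{1,\sum_hc^k(x_h)\}$. Write $\mathbb E_k$ for expectation given the past, $r^k$ and $s_1^k$. The function $c^k$ is fixed under this conditioning.

**Lemma 5.** *The selected run satisfies $V_1^k(s_1^k)-2\eta\le V^{\pi^k}(s_1^k;r^k)+2\,\mathbb E_k[C_k]$.*

*Proof.* Along the trajectory, $V_h^k(s_h)=Q^k(x_h)\le r^k(x_h)+c^k(x_h)+\Phi_\eta(P_{x_h},V_{h+1}^k)$. Therefore

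$$
Y_h=\exp\Big(\eta\sum_{i<h}\big(r^k(x_i)+c^k(x_i)\big)+\eta V_h^k(s_h)\Big),\qquad 1\le h\le H+1,
$$

is a submartingale. Let $\tau$ be the first $h$ with $\sum_{i\le h}c^k(x_i)\ge1$, or $H+1$ if there is none. This is a stopping time, because $s_h$ determines $x_h$.

Let $R$ be the total reward of the episode. Since $V_h^k\le1$ and $V_{H+1}^k=0$, we have $Y_\tau\le e^{\eta(R+2C_k)}$ whether or not $\tau\le H$. Optional stopping and Hoeffding's lemma for $R+2C_k\in[0,3]$ give

$$
V_1^k(s_1^k)\le\frac1\eta\log\mathbb E_k\,e^{\eta(R+2C_k)}\le\mathbb E_k[R+2C_k]+\frac{9\eta}8.\qquad∎
$$

**Step 3: bounding the total surplus.**

**Lemma 6.** *We have $\sum_{k=1}^KC_k\le49NmJ^3L/\epsilon$.*

*Proof.* Fix a run at scale $\eta$, and consider the visits it records. At most $Nm$ of them have $\widetilde n=0$, and each has surplus at most $1$.

For any other visit, write $n=2^\ell$. Lemma 2 and (7) give $\alpha^k(x)\le\overline Z_{x,\ell}/(\eta n)+14L/(\eta\widetilde n)$. Substituting into (6) and using (7) again,

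$$
c^k(x)\le\frac{3\overline Z_{x,\ell}+2mL}{\eta2^\ell}+\frac{28L}{\eta\widetilde n}.
$$

For each $x$ and $\ell$, at most $2^\ell$ visits have $n=2^\ell$. Likewise, in each window at most $2^\ell$ visits have $\widetilde n=2^\ell$. By Lemma 3, the total surplus of the run is at most

$$
Nm+\frac J\eta\big(18NmJL+2NmL\big)+\frac{28NmJL}\eta\le\frac{49NmJ^2L}\eta.
$$

Summing over runs and scales with (4) proves the lemma. ∎

**Step 4: combining the bounds.** Fix an episode $k$. Suppose that some scale has a good current window, and let $\eta$ be the smallest such scale. The selection rule and Lemmas 4 and 5 bound the regret of this episode by $\frac52\eta+2\mathbb E_k[C_k]$. Moreover, either $\eta=\epsilon$ or the current window at scale $\eta/2$ is bad. If no scale has a good window, the regret is at most $1$ and the window at scale $1/4$ is bad. In all cases,

$$
V^\star(s_1^k;r^k)-V^{\pi^k}(s_1^k;r^k)\le2\mathbb E_k[C_k]+\frac{5\epsilon}2+\sum_\eta5\eta\,\mathbb 1\{k\text{ is in a bad window at scale }\eta\}. \tag{9}
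$$

By (4), each bad window contributes at most $5\eta T_\eta\le10K\epsilon/m$ to the sum of (9) over $k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_k\exp(\frac12\mathbb E_k[C_k]-C_k)\le1$. Iterating this bound and applying Markov's inequality shows that, with probability at least $1-e^{-L}\ge1-\delta/4$,

$$
\sum_k\mathbb E_k[C_k]\le2\sum_kC_k+2L. \tag{10}
$$

By Lemmas 4 and 6, with probability at least $1-\delta$ the normalized regret is at most

$$
\frac{196NmJ^3L}\epsilon+4L+\frac52K\epsilon+10J^2K\epsilon\ \lesssim\ J^3\sqrt{NmLK}.
$$

It is also at most $K$. Multiplying by $H$ proves Theorem 1. ∎

## 6 Extensions

### 6.1 Edits of the reward table (proof of Theorem 3)

Round every announced reward down to a multiple of $1/K$. This preserves Assumption 1. It lowers the value of each policy by at most $H/K$, and so changes the total regret by at most $H$.

The rounded sequence is determined by the initial table and a list of $M$ records. Each record is either blank or specifies an episode, a triple, and one of $HK+1$ values. The rounded environment thus has adaptivity

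$$
B=M\log_2\big(1+KN(HK+1)\big),
$$

and Theorem 1 gives the upper bound. The lower bound is proved in Appendix C.3. ∎

### 6.2 Forbidding and restoring actions

Suppose that the environment also announces a nonempty set of permitted actions for each state and step, and that regret is measured against the best permitted policy. Include these sets in the sequences counted by Definition 1, and restrict the maxima defining $V^k$ and $W^k$ to permitted actions. The proof of Theorem 1 is then unchanged.

Consequently, the rate in Theorem 3 also applies to a fixed reward when single actions are forbidden or restored $M$ times in total. Appendix C.3 shows that it is optimal here as well.

## 7 Discussion

We have shown that $B$ bits of dependence between the rewards and the data multiply the minimax regret by about $B^{1/4}$. The price reaches that of unrestricted adaptivity only at $B\approx S^2$, whereas the union bound reaches it at $B\approx S$.

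Three limitations remain. Our algorithm needs an upper bound on $B$, and we do not know whether the same rate is attainable without one. Our lower bound requires $H\gtrsim\log S$, and the answer may differ for shorter horizons. Finally, the hard instance raises and lowers the same rewards repeatedly. An environment that can only lower rewards moves along a monotone path, as a profile does, and its exact price remains to be determined.

## Appendix A. Preliminary facts

We use two standard inequalities.

- *Hoeffding's lemma.* If $X\in[0,b]$, then $\log\mathbb Ee^{\theta X}\le\theta\mathbb EX+\theta^2b^2/8$ for all real $\theta$.
- *Bernstein's inequality.* Suppose that $n$ i.i.d. variables have variance $\sigma^2$ and lie within $1$ of their mean. With probability at least $1-2e^{-L}$, their average is within $\sqrt{2\sigma^2L/n}+L/n$ of the mean.

**Lemma 7.** *Fix $v\in[0,1]^S$ and $0<\eta\le1/4$. Let $\widehat p$ be the empirical distribution of $n$ independent samples from $p$.*

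*(a) Both $\exp\big(n\eta[\langle\widehat p,v\rangle-\Phi_\eta(p,v)]\big)$ and $\exp\big(n\eta[\Phi_{-\eta}(p,v)-\langle\widehat p,v\rangle]\big)$ have mean $1$.*

*(b) With probability at least $1-2e^{-L}$,*

$$
\Phi_{-4\eta}(p,v)-\frac{7L}{\eta n}\le\Phi_{-2\eta}(\widehat p,v)\le\Phi_{-\eta}(p,v)+\frac{7L}{\eta n}.
$$

*Proof.* Part (a) follows from (2) and independence.

For (b), draw $s\sim p$ and let $Y=e^{-2\eta v(s)}/\langle p,e^{-2\eta v}\rangle$. Then $Y\in[1/2,2]$, $\mathbb EY=1$ and $\sigma^2:=\operatorname{Var}Y\le1$. Direct calculation gives

$$
\Phi_{-2\eta}(p,v)-\Phi_{-4\eta}(p,v)=\frac{\log(1+\sigma^2)}{4\eta}\ge\frac{\sigma^2}{12\eta}.
$$

Since $(\sqrt Y+1)^2\le6$, we also have

$$
\Phi_{-\eta}(p,v)-\Phi_{-2\eta}(p,v)=\frac{-\log\mathbb E\sqrt Y}{\eta}\ge\frac{1-\mathbb E\sqrt Y}\eta=\frac{\mathbb E(\sqrt Y-1)^2}{2\eta}\ge\frac{\sigma^2}{12\eta}.
$$

Let $\overline Y$ be the sample mean of $Y$. By Bernstein's inequality and $\sqrt{2\sigma^2L/n}\le\sigma^2/12+6L/n$, with probability at least $1-2e^{-L}$,

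$$
\big|\Phi_{-2\eta}(\widehat p,v)-\Phi_{-2\eta}(p,v)\big|=\frac{|\log\overline Y|}{2\eta}\le\frac{|\overline Y-1|}\eta\le\frac{\sigma^2}{12\eta}+\frac{7L}{\eta n}.
$$

The three displays imply (b). ∎

In particular, part (a) shows that

$$
\mathbb E\,e^{Z_{x,\ell}(v)}\le3\qquad\text{for each fixed }v\in[0,1]^S. \tag{11}
$$

## Appendix B. Proofs of the lemmas in Section 4

### B.1 Proof of Lemmas 1 and 3 when $m=S$

The map $v\mapsto Z_{x,\ell}(v)$ is $(K/2)$-Lipschitz in the sup norm. Its supremum over $[0,1]^S$ thus exceeds its maximum over the grid $\{0,1/K,\dots,1\}^S$ by at most $1/2$. By (11),

$$
\mathbb P\Big(\sup_vZ_{x,\ell}(v)>2SL\Big)\le3(K+1)^Se^{1/2-2SL}\le5e^{-L}.
$$

There are at most $NK^2$ choices of a run, $x$ and $\ell$. With probability at least $1-\delta/4$, all these suprema are therefore at most $2mL$. On this event no pair is spoiled, and $\sum_x\overline Z_{x,\ell}\le2NmL$. ∎

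### B.2 Proof of Lemma 1 when $m<S$

Here (1) gives $B+1\le m^2$. Fix $\ell$ and a sequence in $\mathcal R$, and define spoiling with respect to that sequence. All vectors $W_h^k$ are then deterministic.

By (11), a given run and triple are spoiled at level $\ell$ with probability at most $3Ke^{-2mL}$. There are at most $NK$ such events. They involve distinct tapes, so they are independent. The probability that at least $m$ of them occur is at most

$$
\big(3NK^2e^{-2mL}\big)^m\le e^{-m^2L}\le e^{-(B+1)L}.
$$

A union bound over $\mathcal R$ and $\ell$ gives failure probability at most $Je^{-L}\le\delta/4$. The realized reward sequence belongs to $\mathcal R$, so the lemma follows. ∎

### B.3 Proof of Lemma 2

Condition on the history at the start of a window. The vectors $V_{h+1}^j$ from earlier windows are then fixed. The unread entries of the tape of $x$ are still i.i.d. with law $P_x$, because neither the learner nor the environment has seen them.

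Apply Lemma 7(b) to the first $\widetilde n$ unread entries. There are at most $NK^3$ choices of the window, $x$, $j$ and $\widetilde n$. The total failure probability is at most $2NK^3e^{-L}\le\delta/4$. ∎

### B.4 Proof of Lemma 3 when $m<S$

Fix a run and $\ell$. The *profile* of the run records, for each triple and episode, the two rounded counts and the tape position at the start of the current window. For each triple, it is determined by:

- the $J$ episodes at which the run's count first reaches $1,2,4,\dots$;
- for each window, the starting tape position and the $J$ episodes at which the window's count first reaches $1,2,4,\dots$.

These are at most $3mJ$ numbers in $\{0,\dots,K\}$, where episode $0$ means "never". Hence there are at most $(K+1)^{3NmJ}\le e^{3NmJL}$ possible profiles.

Fix a possible profile and a sequence in $\mathcal R$. Evaluate (5)–(6) with these rewards and with the tape segments prescribed by the profile. By backward induction on $h$, the resulting vectors $(V_h^k)_k$ depend only on the tapes of steps $h,\dots,H$. The audit respects this structure, since at step $h$ it uses only the tape of $x$ and the vectors $V_{h+1}^j$.

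Now condition on the tapes of steps greater than $h$. The variables $\overline Z_{x,\ell}$ of those steps are then fixed. The variables $\overline Z_{x,\ell}$ of step $h$ are independent, and each satisfies $\mathbb Ee^{\overline Z_{x,\ell}}\le3K\le e^L$ by (11). Integrating out steps $1,2,\dots,H$ in this order yields

$$
\mathbb E\exp\Big(\sum_x\overline Z_{x,\ell}\Big)\le e^{NL}.
$$

Apply Markov's inequality and a union bound over profiles and $\mathcal R$. Since $B\le m^2\le Nm$, with probability at least $1-e^{-L}$ all these choices satisfy

$$
\sum_x\overline Z_{x,\ell}\le NL+3NmJL+B+L\le6NmJL.
$$

The realized profile and rewards reproduce the algorithm's actual value estimates. A union bound over the at most $K^2$ choices of a run and $\ell$ completes the proof. ∎

## Appendix C. Minimax lower bounds

### C.1 A hard game

There are $N_0$ arms, a parameter $\beta\le1/2$, and a hidden matrix $u\in\{\pm1\}^{N_0\times d}$. Pulling arm $x$ produces an outcome $(i,y)$. The index $i$ is uniform on $\{1,\dots,d\}$, and the sign $y\in\{\pm1\}$ has conditional probability $(1+\beta u_{x,i}y)/2$.

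Before each pull, the environment announces a vector $v\in\{\pm1\}^d$. The reward is $\mathbb 1\{y=v_i\}$, so arm $x$ has mean reward $\frac12+\frac{\beta}{2d}\langle u_x,v\rangle$.

**Lemma 8.** *Suppose that $N_0\ge2$ and $32\log N_0\le d\le N_0/200$. Let $\beta=\min\{1/2,\sqrt{N_0d/(200K)}\}$, and split the $K$ rounds into at most $d$ phases of length at most $\lceil K/d\rceil$. For uniformly random $u$, there is an environment that keeps $v$ constant within each phase and forces every learner to have expected regret at least $\beta K/4$.*

*Proof.* In each phase, the environment secretly selects a target arm. It then picks a vector $v$ that favors the target but looks uniformly random to the learner.

**Step 1: the environment.** At the start of a phase, let $\mathcal F$ contain the learner's random seed, the history, all earlier targets, and the rows of $u$ belonging to those targets. Put $\mu_{x,i}=\mathbb E[u_{x,i}\mid\mathcal F]$.

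The environment draws a target $\xi$ uniformly and independently from all arms. It then draws the coordinates $v_i$ independently, each conditionally on $u_{\xi,i}$, so that

$$
\mathbb P(u_{\xi,i}=a,\ v_i=b\mid\mathcal F,\xi)=\frac{1+\mu_{\xi,i}\,a+(1-|\mu_{\xi,i}|)\,ab}{4},\qquad a,b\in\{\pm1\}. \tag{12}
$$

These numbers are nonnegative and have the correct marginal for $u_{\xi,i}$.

The entries of $u$ are independent given $\mathcal F$. Indeed, each past outcome contributes a likelihood factor $1+\beta u_{x,i}y$ involving a single entry. Each past announcement involves only a row that $\mathcal F$ reveals. This factorization also expresses $\mu$ by a formula that does not depend on the learner's algorithm.

It follows from (12) that, given $(\mathcal F,\xi)$, the vector $v$ is uniform and independent of all rows other than $u_\xi$.

**Step 2: the target has a large mean.** Consider an observer who is shown $\xi$ and $u_\xi$ as soon as each $v$ is drawn. By the same factorization, this observer's posterior is always a product distribution, and its means at the start of a phase are $\mu$.

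Each disclosure increases $\sum_{x,i}\mu_{x,i}^2$ by at most $d$. Each pull changes one posterior mean from $\mu$ to $(\mu+\beta y)/(1+\beta\mu y)$. This is a martingale increment with variance

$$
\frac{\beta^2(1-\mu^2)^2}{1-\beta^2\mu^2}\le\beta^2.
$$

At the start of any phase, we thus have $\mathbb E\sum_{x,i}\mu_{x,i}^2\le\beta^2K+d^2\le N_0d/100$. Let $G=\langle u_\xi,v\rangle/d$. By (12) and Cauchy–Schwarz,

$$
\mathbb EG=1-\frac1{N_0d}\sum_{x,i}\mathbb E|\mu_{x,i}|\ge0.9.
$$

For the other arms, let $G'=\max_{x\ne\xi}[\langle u_x,v\rangle/d]_+$. Since $v$ is uniform and independent of these rows, the sub-Gaussian maximal inequality gives $\mathbb EG'\le\sqrt{2\log(N_0)/d}\le0.25$.

**Step 3: the target is rarely pulled.** Condition on $\mathcal F$. Let $T$ be the length of the phase and $T_x$ the number of pulls of $x$ in it. Let $\mathbb P_x$ be the law of $v$ and the phase's observations when $\xi=x$. Let $\mathbb P_0$ be their law when $v$ is instead uniform and independent of $u$.

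Under both laws, $v$ is uniform. Given $v$ and the observations so far, the entries of $u$ are independent under both laws, and their marginals agree outside row $x$. Hence only pulls of $x$ contribute to the chain rule for relative entropy.

Each such pull compares two Bernoulli laws with parameters in $[\frac{1-\beta}2,\frac{1+\beta}2]$. It contributes at most $\beta^2/(3/16)\le6\beta^2$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le6\beta^2\mathbb E_0T_x$. Pinsker's inequality gives

$$
\mathbb E_xT_x\le\mathbb E_0T_x+T\sqrt{3\beta^2\,\mathbb E_0T_x}.
$$

Average over $x$, and use $\beta^2T\le N_0/200+1/4\le N_0/160$. This yields

$$
\mathbb ET_\xi\le T\Big(\frac1{N_0}+\sqrt{\frac{3\beta^2T}{N_0}}\Big)\le0.15\,T. \tag{13}
$$

**Step 4: the regret.** Every pull has nonnegative regret, and every pull of an arm other than $\xi$ has regret at least $\frac\beta2(G-G')$. Since $G-G'\le1$, the expected regret of the phase is at least

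$$
\frac\beta2\,\mathbb E\big[(T-T_\xi)(G-G')\big]\ge\frac{\beta T}2\,(0.9-0.25-0.15)=\frac{\beta T}4.
$$

Summing over the phases proves the lemma. ∎

### C.2 Proof of Theorem 2

Let $D=\lfloor\log_2(S/4)\rfloor$, $H_0=\lfloor H/4\rfloor$ and $1\le d\le S/4$. The MDP has a waiting state, a complete binary tree of depth $D$, and $2d$ absorbing outcome states $(i,y)$. This uses at most $S$ states. All transitions not specified below are self-loops.

- Each episode starts in the waiting state. Action $1$ stays there at steps $h<H_0$. Every other action, and every action at step $H_0$, leads to the root.
- At an internal node, action $1$ goes left and every other action goes right.
- A departure step, a leaf, and an action at that leaf form an arm. The next state is the outcome of pulling that arm.

There are $N_0=H_02^DA$ arms, and $SAH/64\le N_0\le SAH$. Each episode pulls exactly one arm and reaches its outcome by step $H_0+D+2\le H/2$.

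An announcement $v$ corresponds to reward $1$ in the states $(i,v_i)$ at steps $h>H/2$, and reward $0$ elsewhere. A learner for the MDP is then a learner for the game, with expected regret multiplied by $\lceil H/2\rceil$.

*Case 1: $m\ge C\log(SAH)$.* Take $d=\lfloor\min\{\sqrt B,\,S/4,\,N_0/200\}\rfloor$. Since $N_0\gtrsim S$, we have $d+1\gtrsim m$. For a large enough $C$, Lemma 8 therefore applies and $d\gtrsim m$. At most $2^{d^2}\le2^B$ reward sequences can occur. The expected regret is at least

$$
\frac{H\beta K}8\gtrsim\min\big\{\sqrt{m\,SAH^3K},\ HK\big\}.
$$

*Case 2: $m<C\log(SAH)$.* Use two outcome states and the fixed announcement $v=1$. Let one uniformly random arm produce $y=1$ with probability $(1+\beta)/2$, where $\beta=\min\{1/2,\sqrt{N_0/(200K)}\}$, and let all other arms be fair. The calculation leading to (13) bounds the expected number of pulls of the special arm by $K(1/N_0+\sqrt{3/200})\le2K/3$. The expected regret is thus at least $H\beta K/12\gtrsim\min\{\sqrt{SAH^3K},HK\}$.

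In both cases the bound holds on average over a random MDP, and hence for some fixed MDP. ∎

### C.3 Lower bounds for Section 6

In the construction above, pay instead a single reward $H$ at step $H$, for taking action $1$ in a state $(i,v_i)$. This satisfies Assumption 1, and choosing another final action can only increase the regret.

Starting from the zero table, each phase needs at most $2d$ edits, so at most $2d^2$ are needed in total. Taking $B=M/2$ in Appendix C.2 proves the lower bound of Theorem 3. In Case 2, the fixed reward serves as the initial table and no edit is needed.

For Section 6.2, let action $1$ pay $H$ at step $H$ in every outcome state, and permit it only in the states $(i,v_i)$. The same count applies. ∎
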